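# The Price of Short Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean classifier is $k$-AXp-interpretable if each of its decisions is forced by the values of at most $k$ features. A dataset labelled by such a classifier can always be fitted by a decision tree, but only with a guarantee of $k^2$ on the size of explanations. We prove that this quadratic loss is essentially unavoidable for efficient learning, whatever family of models is used. For fixed $k$, the tree is found in time polynomial in the size of the dataset, with exponent $O(k^2)$. Under the Exponential Time Hypothesis, any algorithm that guarantees explanations of size $K=o(k^2/\log^3 k)$ needs exponent $2^{\Omega(k^2/(K\log^2k))}$, which is superpolynomial in $k$. For $K=k$, the best exponent therefore lies between $2^{\Omega(k/\log^2 k)}$ and $2^{O(k\log k)}$. The lower bound holds even if the data come from a monotone classifier and only the training examples have to be explained.

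## 1 Introduction

An abductive explanation of a decision is a minimal set of features whose values force that decision [11, 18]. Cooper, Bousdira and Carbonnel [7] call a classifier *$k$-AXp-interpretable* if every decision, positive or negative, has such an explanation of size at most $k$. Decision trees of depth $k$ have this property, but many $k$-AXp-interpretable classifiers require deeper trees. Cooper et al. introduce a second family, nested $k$-DNFs, and ask whether more general families of interpretable DNFs can be more accurate than decision trees. They also point out that a family is of little practical use unless its members can be learned from data.

The ideal family would be efficiently learnable, would fit any dataset as well as the best $k$-AXp-interpretable classifier, and would have explanations of size close to $k$. Decision trees of depth $k^2$ meet the first two requirements. They can be optimised in time $\|S\|^{O(k^2)}$ on a dataset $S$, and they express every $k$-AXp-interpretable classifier. The question is how far another family can go below $k^2$.

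We show that, under standard complexity assumptions, no family can gain more than a polylogarithmic factor. More precisely, assume the Exponential Time Hypothesis (ETH) and let $\Delta=\omega(\log^3k)$. To guarantee explanations of size $k^2/\Delta$, the exponent of $\|S\|$ in the running time must rise from $O(k^2)$ to

$$2^{\Omega(\Delta/\log^2 k)}.$$

The learner may output a DNF, a forest, a neural network or an arbitrary circuit, and its running time may contain an arbitrary computable factor depending on $k$. This gives a negative answer to the worst-case form of the question of Cooper et al.

Hardness results for learning small models usually fix the syntax of the output. This is the case for DNFs [2, 16], decision trees [2, 14] and pairs of non-overlapping DNFs [19]. For explanation size alone, the best earlier bound that we know of comes from set cover. It follows from [13] and excludes exponents $o(k)$, so it applies to decision trees as much as to any competitor (see Example 2). Two other lines of work are related. Blanc et al. [5] study the hardness of explaining a *given* classifier, whereas our learner chooses the classifier. Balodis et al. [4] construct partial functions with short certificates whose total extensions all need almost quadratically longer ones. In our setting a total classifier with short explanations exists, and the obstacle is to find one.

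Section 2 defines the learning problem and Section 3 records two simple upper bounds. In Section 4, we turn a two-player game into a dataset, and a perfect strategy into an interpretable classifier consistent with it. Section 5 contains the main argument: if the game has small value, then every classifier consistent with the dataset needs almost quadratically longer explanations. The lower bounds on running time are derived in Section 6.

## 2 Preliminaries

A classifier is a function $\kappa:\{0,1\}^n\to\{0,1\}$. Logarithms are in base 2. We use the terminology of [7].

**Definition 1.** A set $A$ of features is a *weak abductive explanation* (wAXp) of $(\kappa,x)$ if $\kappa(x')=\kappa(x)$ for every $x'$ that agrees with $x$ on $A$. An *AXp* is a subset-minimal wAXp. The classifier $\kappa$ is *$k$-AXp-interpretable* if $(\kappa,x)$ has an AXp of size at most $k$ for every $x$.

Equivalently, $\kappa$ and its complement are both expressible as $k$-DNFs, that is, $\kappa$ has certificate complexity at most $k$ [7].

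A *dataset* $S$ consists of two disjoint subsets of $\{0,1\}^n$, the positive and the negative examples. We write $\|S\|$ for its length in bits. A classifier is *consistent* with $S$ if it maps the positive examples to 1 and the negative examples to 0.

**Definition 2.** Let $K:\mathbb N\to\mathbb N$ be computable. A *$K$-learner* is an algorithm with input $(S,k)$ and the following guarantee for all sufficiently large $k$. If some $k$-AXp-interpretable classifier is consistent with $S$, then the algorithm returns a classifier $\kappa$ consistent with $S$, in one of two forms:

- **(a)** a boolean circuit, in which case $\kappa$ must be $K(k)$-AXp-interpretable;
- **(b)** any representation, together with a wAXp of $(\kappa,x)$ of size at most $K(k)$ for each example $x$ of $S$.

The learner has *exponent* $e$ if it runs in time $f(k)\cdot\|S\|^{e(k)}$ for some computable function $f$.

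In form (a) the learner need not produce any explanation. In form (b) nothing is required of inputs outside $S$. The next notion lets us treat both forms at once.

**Definition 3.** A *$K$-justification* of $S$ assigns to each example $x$ a set $X(x)$ of at most $K$ features, in such a way that every positive example $x$ and every negative example $x'$ differ on some feature of $X(x)\cap X(x')$.

Whether given sets form a $K$-justification can be checked in polynomial time.

**Lemma 1.** *Let $\kappa$ be consistent with $S$.*

1. *If $X(x)$ is a wAXp of $(\kappa,x)$ of size at most $K$ for each example $x$, then $X$ is a $K$-justification of $S$.*
2. *If $\kappa$ is $K$-AXp-interpretable, then such sets can be computed using $\|S\|^{O(K)}$ time and evaluations of $\kappa$.*

*Proof.* Suppose that a positive example $x$ and a negative example $x'$ agree on $X(x)\cap X(x')$. Then some input agrees with $x$ on $X(x)$ and with $x'$ on $X(x')$. This input would belong to both classes, which proves the first statement.

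For the second, fix $x$ and list all sets $C$ of at most $K$ features such that flipping $C$ in $x$ changes the class. We claim that a set $A$ is a wAXp of $(\kappa,x)$ if and only if it meets every listed set. This condition is clearly necessary. Conversely, suppose that $x'$ agrees with $x$ on $A$ and $\kappa(x')\ne\kappa(x)$. Let $A'$ be an AXp of $(\kappa,x')$ of size at most $K$. The features of $A'$ on which $x$ and $x'$ differ form a listed set disjoint from $A$. This proves the claim, and it remains to try every $A$ of size at most $K$. ∎

## 3 Quadratic explanations are easy to obtain

The two propositions of this section are direct consequences of known results. They are the benchmarks for our lower bound.

**Proposition 1.** *For every dataset $S$ and every $k\ge1$, one can find in time $\|S\|^{O(k^2)}$ a decision tree of depth at most $k^2$ that makes no more errors on $S$ than any $k$-AXp-interpretable classifier. In particular, there is a $k^2$-learner with exponent $O(k^2)$.*

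*Proof.* Every function of certificate complexity at most $k$ has a decision tree of depth at most $k^2$ (see [6]). A most accurate tree of depth at most $d$ is found by trying each of the $n$ features at the root and solving the two subproblems of depth $d-1$. For $d=k^2$ this makes $O((2n)^{k^2})$ recursive calls. The features tested along a path form a wAXp. ∎

**Proposition 2.** *There is a $k$-learner with exponent $O(k^{k+1})$.*

*Proof.* By [7, Theorem 1], every $k$-AXp-interpretable classifier is expressible as a $k$-DNF with at most $k^k$ terms. We enumerate these formulas. Each mentions at most $k^{k+1}$ features, so its interpretability can be tested in time depending only on $k$. We return one that passes the test and is consistent with $S$. ∎

**Example 1.** The disjunction of $k$ terms of size $k$ on disjoint features is a nested $k$-DNF, and any decision tree for it has depth $k^2$ [7]. Nested $k$-DNFs involve at most $k^2$ literals, so they can be fitted by exhaustive search with exponent $O(k^2)$. Data labelled by this function can therefore be fitted efficiently with explanations of size $k$. One might hope to cover all $k$-AXp-interpretable classifiers by combining such families, for instance in trees whose nodes test nested DNFs. Corollary 1 will rule this out for every combination that remains efficiently learnable.

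**Example 2.** Given a family of nonempty sets, take their characteristic vectors as positive examples and the zero vector as the only negative example. A hitting set of size $k$ yields a consistent disjunction of $k$ features. Conversely, any wAXp of the zero vector is a hitting set. The parameterised inapproximability of this problem [13] implies that, under ETH, no $K$-learner has exponent $o(k)$, whatever $K$ is. This argument cannot give much more, because hitting sets of size $k$ can be found with exponent $O(k)$.

## 4 Games and block classifiers

A *game* $G$ consists of disjoint finite sets $U,V$ of questions, a finite set $\Gamma$ of answers, a probability distribution $\mu$ on $U\times V$ with support $E$, and a relation $\pi_{uv}\subseteq\Gamma\times\Gamma$ for each $(u,v)\in E$. A *strategy* $\sigma:U\cup V\to\Gamma$ *wins* on $(u,v)$ if $(\sigma(u),\sigma(v))\in\pi_{uv}$. It is *perfect* if it wins on every pair in $E$. The *value* of $G$ is the largest winning probability of a strategy under $\mu$. We call $G$ *$\delta$-spread* if, conditioned on either question, the other question takes any given value with probability at most $\delta$.

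In this section and the next, we fix a game $G$ and integers $r,c,K\ge1$ and $h\ge2$ with $2^c\ge|U|+|V|$. We put

$$I=\{0,1\}^r,\qquad m=2^r,\qquad \ell=mhK.$$

Each question $q$ receives a distinct $c$-bit name. Its *code* $\langle q\rangle\in\{0,1\}^{2c}$ is this name followed by its bitwise complement, so every code has exactly $c$ ones.

We use the following features. There is a *flag* $y_{q,a}$ for each question $q$ and each answer $a$. The remaining features are divided into $m$ *left blocks* $L_\tau$ and $m$ *right blocks* $R_\tau$, indexed by $\tau\in I$. Each block contains:

- $r$ groups of $h$ *markers*, where marker $j\in\mathbb Z_h$ of group $g$ is denoted $(g,j)$;
- a *register* of $2c$ features for each *address* $p\in\mathbb Z_h^r$.

Within a block, the markers of an address $p$ are $(1,p_1),\dots,(r,p_r)$. The address is *active* if they all have value 1. Its *footprint* consists of these markers and its register. A block *stores $q$ at $p$* if the markers of $p$ have value 1, the register of $p$ contains $\langle q\rangle$, and all other features of the block have value 0. To store several questions at distinct addresses, we take the bitwise disjunction of these assignments.

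**Definition 4.** Let $\sigma$ be a strategy. A register *passes* if it has more than $c$ ones, or if it contains a code $\langle q\rangle$ and $y_{q,\sigma(q)}=1$. A block *accepts* if each of its groups has at most two markers with value 1 and the register of every active address passes. The *block classifier* $\kappa_\sigma$ returns 1 if and only if some block accepts.

Taking a disjunction of many blocks balances the sizes of positive and negative explanations, as in the composition of AND with $k$-SUM used by Aaronson, Ben-David and Kothari [1]. The treatment of registers follows Wegener's monotone address function [20].

**Lemma 2.** *The classifier $\kappa_\sigma$ is $k$-AXp-interpretable whenever*

$$k\ \ge\ \max\{\,rh+m(2c+1),\ \ 2m(r+2c+1)\,\}.$$

*It becomes monotone when all markers are complemented.*

*Proof.* Whether a register passes is determined by its $2c$ features and at most one flag. An accepting block has at most $2^r=m$ active addresses. Hence its $rh$ markers, together with at most $2c+1$ features for each active address, explain a positive decision.

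If a block does not accept, then either three markers in one group have value 1, or the register of some active address does not pass. In both cases at most $r+2c+1$ features force the block not to accept. The union of these sets over the $2m$ blocks explains a negative decision.

Changing a marker from 1 to 0 preserves acceptance, and so does changing a flag from 0 to 1. A passing register has at least $c$ ones, so it still passes when one of its features changes from 0 to 1. This proves the last statement. ∎

We now define a dataset, which does not depend on any strategy. A set $Z$ of flags *refutes* a pair $(u,v)\in E$ if there is no $(a,b)\in\pi_{uv}$ with both $y_{u,a}\in Z$ and $y_{v,b}\in Z$.

**Definition 5.** The negative examples of $S(G)$ are all inputs in which each left block stores one question of $U$, each right block stores one question of $V$, and every flag has value 0.

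The positive examples are all inputs that satisfy the following conditions for some choice of pairs $(u_\tau,v_\tau)\in E$, $\tau\in I$.

- **(P1)** Each right block $R_\tau$ stores $v_\tau$ at some address $s_\tau$.
- **(P2)** There are $i\in I$ and, for each group $g$, distinct $j_g^0,j_g^1\in\mathbb Z_h$ such that $L_i$ stores all $m$ questions $u_\tau$, with $u_\tau$ at the address $p^\tau=(j_1^{\tau_1},\dots,j_r^{\tau_r})$. Every other left block stores one question of $U$.
- **(P3)** The set $Z$ of flags with value 0 has size at most $\ell$ and refutes every pair $(u_\tau,v_\tau)$.

No input is both positive and negative. Indeed, $S(G)$ is consistent with the 2-DNF stating that some group has two markers with value 1. Fitting $S(G)$ with short explanations for the positive class alone is thus trivial.

**Lemma 3.** *If $\sigma$ is a perfect strategy, then $\kappa_\sigma$ is consistent with $S(G)$.*

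*Proof.* In a negative example, each block has an active address whose register contains a code, and all flags are 0. Hence no block accepts.

Consider a positive example. If $y_{v_\tau,\sigma(v_\tau)}=1$ for some $\tau$, then $R_\tau$ accepts. Otherwise all these flags belong to $Z$. Since $\sigma$ wins on $(u_\tau,v_\tau)$ and $Z$ refutes this pair, we have $y_{u_\tau,\sigma(u_\tau)}=1$ for every $\tau$. The block $L_i$ has two markers with value 1 in each group, and its active addresses are exactly the $p^\tau$. Therefore $L_i$ accepts. ∎

## 5 Short explanations imply good strategies

If we ignore factors of $r$ and $c$, a perfect strategy gives explanations of size about $m+h$. In this section we show that a game of small value forces explanations of size about $mh$.

The idea is as follows. An explanation of a negative example that is much smaller than $mh$ sees few markers in a typical block, so it cannot exclude additional active addresses. An explanation of a positive example can inspect the special block $L_i$, but it sees few markers in a typical right block. The two explanations must then conflict on a flag. We prevent this by setting to 0 all flags used to explain $mh$ suitable negative examples. None of these examples depends on both questions of a pair $(u_\tau,v_\tau)$, so their flags are unlikely to contain a winning pair of answers. This last step uses the standard conversion of short lists of answers into strategies [15].

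**Theorem 1.** *Suppose that $G$ is $\delta$-spread and has value at most $\delta$, where $\delta\le 1/(9m\ell^2)$. If $5K\le mh$, then $S(G)$ has no $K$-justification.*

*Proof.* Suppose that $X$ is a $K$-justification. Let $\mu_U$ and $\mu_V$ be the marginals of $\mu$. We make the following random choices independently:

- a uniform index $i\in I$;
- for each group $g$, a uniform ordered pair $(j_g^0,j_g^1)$ of distinct elements of $\mathbb Z_h$;
- for each left block, a question drawn from $\mu_U$ and a uniform address, to be used if the block is not $L_i$;
- for each $\tau\in I$, a pair $(u_\tau,v_\tau)$ drawn from $\mu$ and a uniform address $s_\tau$;
- for each $\tau\in I$, a spare question $v'_\tau$ drawn from $\mu_V$ and a uniform spare address $s'_\tau$.

Through (P1) and (P2), the first four items define an assignment $W$ to all the blocks.

For $\tau\in I$ and $d\in\mathbb Z_h$, we define a negative example $x^{\tau,d}$. Its flags are 0, and its blocks are those of $W$ with two exceptions:

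- $L_i$ stores only $u_\tau$, at the address $p^\tau$;
- $R_\tau$ stores only $v'_\tau$, at the address $s'_\tau+(d,\dots,d)$.

Let $Z$ be the set of flags that occur in at least one of the $mh$ sets $X(x^{\tau,d})$. Then $|Z|\le mhK=\ell$.

**Claim 1.** *With probability at least $2/3$, the set $Z$ refutes every pair $(u_\tau,v_\tau)$.*

Fix $\tau$, and condition on all random choices except $(u,v)=(u_\tau,v_\tau)$. This pair still has distribution $\mu$. The examples $x^{\tau,d}$ do not depend on $v$, and the examples $x^{\tau',d}$ with $\tau'\ne\tau$ do not depend on $u$. We can therefore write

$$Z=Z_1(u)\cup Z_2(v),$$

where both sets have size at most $\ell$. If $Z$ does not refute $(u,v)$, then one of the following events occurs.

1. $Z_1(u)$ contains a flag of the question $v$.
2. $Z_2(v)$ contains a flag of the question $u$.
3. There is $(a,b)\in\pi_{uv}$ with $y_{u,a}\in Z_1(u)$ and $y_{v,b}\in Z_2(v)$.

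Given $u$, the set $Z_1(u)$ involves at most $\ell$ questions. Since $G$ is $\delta$-spread, the first event has probability at most $\ell\delta$. The same holds for the second.

For the third, fix an order on the flags. For $1\le\alpha,\beta\le\ell$, consider the strategy that responds to $u$ with the answer in the $\alpha$th flag of $Z_1(u)$, and to $v$ with the answer in the $\beta$th flag of $Z_2(v)$. It responds arbitrarily if there is no such flag. In the third event, one of these $\ell^2$ strategies wins, so this event has probability at most $\ell^2\delta$.

Summing over the three events and the $m$ values of $\tau$ gives a failure probability of at most $3m\ell^2\delta\le1/3$. This proves Claim 1.

Call a pair $(\tau,d)$ *exposed* if $X(x^{\tau,d})$ contains a block feature that has value 0 in $x^{\tau,d}$ and value 1 in $W$.

**Claim 2.** *The expected number of exposed pairs is at most $2K$.*

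Let $\nu$ be the distribution on negative examples in which the blocks are independent, and each stores a question drawn from the appropriate marginal at a uniform address. Fix $(\tau,d)$. Conditioned on any value of $i$, the example $x^{\tau,d}$ has distribution $\nu$. Indeed, its addresses are independent and uniform, and it uses exactly one question from each pair $(u_{\tau'},v_{\tau'})$.

Now condition on both $i$ and $x^{\tau,d}$, which determines $p^\tau$. The address $s_\tau$ is still uniform. Each $j_g^{1-\tau_g}$ is uniform among the $h-1$ elements different from $p^\tau_g$. Consider a block feature with value 0 in $x^{\tau,d}$. It can have value 1 in $W$ only in the following cases.

- It lies in $R_\tau$. It must then belong to the footprint of $s_\tau$, which has probability at most $1/h$.
- It is a marker $(g,j)$ of $L_i$. We must then have $j_g^{1-\tau_g}=j$, which has probability at most $1/(h-1)$.
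- It lies in the register of an address $p\neq p^\tau$ of $L_i$. Fix $g$ with $p_g\ne p^\tau_g$. We must then have $j_g^{1-\tau_g}=p_g$, which has probability at most $1/(h-1)$.

The register of $p^\tau$ in $L_i$ need not be considered, since it has the same content in $x^{\tau,d}$ and $W$. We take a union bound over $X(x^{\tau,d})$ and then average over $i$ and $x^{\tau,d}$, which are independent. This gives

$$\Pr[(\tau,d)\text{ is exposed}]\ \le\ \frac1{h-1}\ \mathbb E_{x\sim\nu}\Big[\,|X(x)\cap R_\tau|+\frac1m\sum_{i'\in I}|X(x)\cap L_{i'}|\,\Big].$$

The blocks are disjoint and $|X(x)|\le K$. The sum of these bounds over all $(\tau,d)$ is therefore at most $hK/(h-1)\le2K$. This proves Claim 2.

By Markov's inequality, fewer than $4K$ pairs are exposed with probability at least $1/2$. By Claim 1, we can fix an outcome in which this holds and $Z$ refutes every pair $(u_\tau,v_\tau)$. Let $x^+$ be the input whose blocks are given by $W$ and whose flags have value 0 exactly on $Z$. It satisfies (P1)–(P3), so it is a positive example.

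Let $(\tau,d)$ be a pair that is not exposed. Since $X$ is a justification, $x^+$ and $x^{\tau,d}$ differ on some feature $\varphi\in X(x^+)\cap X(x^{\tau,d})$. This feature is not a flag, because every flag in $X(x^{\tau,d})$ belongs to $Z$ and has value 0 in both examples. As the pair is not exposed, $\varphi$ has value 1 in $x^{\tau,d}$ and value 0 in $W$. Outside $R_\tau$, every block feature with value 1 in $x^{\tau,d}$ also has value 1 in $W$. Hence $\varphi$ lies in the footprint of $s'_\tau+(d,\dots,d)$ in $R_\tau$.

These $mh$ footprints are pairwise disjoint: different values of $\tau$ give different blocks, and different values of $d$ give addresses that differ in every coordinate. Thus $X(x^+)$ contains a different feature for each pair that is not exposed. It follows that

$$|X(x^+)|>mh-4K\ge K,$$

a contradiction. ∎

## 6 Complexity of learning interpretable classifiers

A *binary CSP instance* $\Phi$ has $N\ge2$ variables over a finite domain $\Sigma$ and a list of constraints, each on two distinct variables and given by its table. We write $|\Phi|$ for its length. We call $\Phi$ *$\eta$-unsatisfiable* if every assignment violates at least an $\eta$ fraction of the constraints. The problem Gap-CSP$(\eta)$ is to distinguish satisfiable instances from $\eta$-unsatisfiable ones. ETH [12] states that, for some $\alpha>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\alpha N})$.

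We use three published results.

- **The PCP theorem** [3, 8]. There is $\eta>0$ such that Gap-CSP$(\eta)$ is NP-hard over a domain of constant size.
- **Parameterised inapproximability** [10, Theorems 1.2 and 4.1]. There is $\eta>0$ such that, under ETH, Gap-CSP$(\eta)$ cannot be solved in time $f(N)\cdot|\Phi|^{O(\sqrt N)}$ for any computable $f$. (The bound proved in [10] is stronger, with exponent $N^{1-o(1)}$.)
- **Parallel repetition** [17; 9, Theorem 1.1]. A game is a *projection game* if for all $(u,v)\in E$ and all $a$ there is at most one $b$ with $(a,b)\in\pi_{uv}$. In its $t$-fold repetition, $t$ pairs are drawn independently, each player answers their $t$ questions together, and all $t$ relations must hold. For every $\varepsilon>0$ there is $\rho<1$, depending only on $\varepsilon$, such that the $t$-fold repetition of any projection game of value at most $1-\varepsilon$ has value at most $\rho^t$.

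**Theorem 2.** *For every $\eta\in(0,1)$ there are a constant $B\ge1$ and an algorithm with the following property. Given a binary CSP instance $\Phi$ with $N$ variables, and integers $k\ge2$ and $K$ with*

$$k\ \le\ K\ \le\ \frac{k^2}{B\,\log^2k\,\log N},$$

*the algorithm constructs in time $|\Phi|^{k^{O(1)}}$ a dataset $S$ such that:*

1. *if $\Phi$ is satisfiable, then $S$ is consistent with a monotone $k$-AXp-interpretable classifier;*
2. *if $\Phi$ is $\eta$-unsatisfiable, then $S$ has no $K$-justification.*

*Proof.* We start from the usual game associated with $\Phi$. A constraint is chosen uniformly. The first question is its pair of variables, and the second question is one of these two variables, chosen uniformly. The answers assign values to the variables asked. They win if they agree on the common variable and the first answer satisfies all constraints on that pair. This is a projection game. It has a perfect strategy if $\Phi$ is satisfiable. If $\Phi$ is $\eta$-unsatisfiable, its value is at most $1-\eta/2$: the second player's answers form an assignment, and each constraint violated by this assignment is lost for at least one of its two variables.

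Repeat this game $t=O(\log k)$ times, with $t$ chosen so that the value in the second case is at most $\delta=k^{-9}$. Then append to each of the two questions an independent uniform tag from $\{1,\dots,k^9\}$, which the relations ignore. The tags do not change the value, since they can be fixed to their best outcome. The resulting game $G$ is $\delta$-spread. It has $|\Sigma|^{O(t)}$ answers and at most $2N^{2t}k^9$ questions.

Let $c=\lceil\log(2N^{2t}k^9)\rceil$. Then $\log k\le c\le B_0\log k\log N$ for a constant $B_0$ depending only on $\eta$. We take $B=320B_0$, so that

$$k\le K\le\frac{k^2}{320\,c\log k}\qquad\text{and hence}\qquad k\ge320\,c\log k .$$

Let $m=2^r$ be the largest power of two not exceeding $k/(8c)$, and let $h=\lfloor k/(2\log k)\rfloor$. Then

$$1\le r\le\log k\le c,\qquad m>\frac{k}{16c},\qquad h\ge\frac{k}{4\log k}\ge2 .$$

The dataset $S$ is $S(G)$ with all markers complemented. Complementing features affects neither justifications nor the sizes of explanations.

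Suppose that $\Phi$ is satisfiable, so that $G$ has a perfect strategy. We have

$$rh+m(2c+1)\le \frac k2+\frac{3k}8\le k\qquad\text{and}\qquad 2m(r+2c+1)\le8mc\le k .$$

The first statement follows from Lemmas 2 and 3.

Suppose that $\Phi$ is $\eta$-unsatisfiable. We have $mh>k^2/(64c\log k)\ge5K$. Moreover, $m\le k/8$ and $\ell=mhK\le k^4/16$, so $9m\ell^2\le k^9=1/\delta$. The second statement follows from Theorem 1.

It remains to bound the running time. There are $2m(rh+2ch^r)\le2^{O(k)}$ block features and at most $F=2^c|\Sigma|^{O(t)}$ flags. The blocks of an example are specified by $O(m)$ questions and addresses, hence by $k^{O(1)}$ bits. The set $Z$ in (P3) can be chosen in at most $(F+1)^\ell$ ways. The support $E$ and the relations of $G$ can be read off from $\Phi$, so all examples can be listed in time $|\Phi|^{k^{O(1)}}$. ∎

We can now prove the main result.

**Theorem 3.** *There is a constant $\gamma>0$ such that the following holds under ETH. Let $K$ be computable and eventually non-decreasing, with $K(k)\ge k$ and $K(k)=o(k^2/\log^3k)$. Then no $K$-learner has an exponent satisfying*

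$$e(k)\ \le\ 2^{\gamma k^2/(K(k)\log^2k)}\qquad\text{for all sufficiently large }k.$$

*In particular, no $K$-learner has an exponent that is polynomial in $k$. This remains true if the learner has to succeed only on datasets consistent with a monotone $k$-AXp-interpretable classifier.*

*Proof.* Take $\eta$ from the parameterised inapproximability theorem and $B$ from Theorem 2. Put $\gamma=1/(8B)$ and

$$\lambda(k)=\frac{k^2}{B\,K(k)\log^2k}.$$

The hypotheses on $K$ give $\lambda(k)/\log k\to\infty$, and $\lambda(k+1)\le(1+1/k)^2\lambda(k)$ for large $k$. Suppose that a learner as in the statement exists, with running time $f(k)\cdot\|S\|^{e(k)}$. We use it to solve Gap-CSP$(\eta)$.

Let $\Phi$ have $N$ variables. If $N$ is below a suitable constant, we use exhaustive search. Otherwise, the properties of $\lambda$ allow us to compute from $N$ an integer $k$ with

$$\log N\le\lambda(k)\le2\log N .$$

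This integer tends to infinity with $N$. Since $\log k=o(\lambda(k))$, we have $k=N^{o(1)}$. Furthermore,

$$e(k)\le2^{\gamma B\lambda(k)}\le N^{1/4}.$$

The inequality $\log N\le\lambda(k)$ allows us to apply Theorem 2 to $\Phi$, $k$ and $K(k)$. We run the learner on the resulting dataset $S$ for at most $f(k)\cdot\|S\|^{\lceil N^{1/4}\rceil}$ steps. If it returns a circuit, we try to compute explanations of the examples by the procedure of Lemma 1. If it returns explanations, we take those. We accept if and only if we obtain a $K(k)$-justification of $S$.

If $\Phi$ is satisfiable, then the learner succeeds and we accept, by Lemma 1. If $\Phi$ is $\eta$-unsatisfiable, then no $K(k)$-justification exists and we reject. For some computable $f'$, the total running time is at most

$$f'(N)\cdot|\Phi|^{k^{O(1)}N^{1/4}}\ \le\ f'(N)\cdot|\Phi|^{O(\sqrt N)},$$

which contradicts ETH. The statement on polynomial exponents follows from $\lambda(k)/\log k\to\infty$. ∎

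Theorem 3 limits every family of models that can be fitted about as efficiently as decision trees or nested DNFs.

**Corollary 1.** *For each $j$, let $\mathcal M_j$ be a family of $j$-AXp-interpretable classifiers. Suppose that an algorithm, given $S$ and $j$, finds a circuit for a member of $\mathcal M_j$ consistent with $S$ whenever one exists, in time $f(j)\cdot\|S\|^{j^{O(1)}}$ with $f$ computable. Assume ETH and let $K$ be as in Theorem 3. Then for infinitely many $k$, some monotone $k$-AXp-interpretable classifier does not belong to $\mathcal M_{K(k)}$.*

*Proof.* Otherwise, running the algorithm with $j=K(k)$ gives a $K$-learner with polynomial exponent for the monotone case. ∎

In contrast, if $\mathcal M_j$ is the family of decision trees of depth at most $j$, then $\mathcal M_{k^2}$ contains every $k$-AXp-interpretable classifier.

A weaker assumption than ETH already shows that the power 2 in Proposition 1 is optimal.

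**Theorem 4.** *Let $\varepsilon\in(0,1]$ be rational. If a $\lfloor k^{2-\varepsilon}\rfloor$-learner runs in time $2^{(k+\log\|S\|)^{O(1)}}$, then every problem in NP can be solved in quasi-polynomial time.*

*Proof.* Take $\eta$ from the PCP theorem, and let $\Phi$ be an instance of Gap-CSP$(\eta)$ with $N$ variables. Put $k=\lceil(\log N)^{2/\varepsilon}\rceil$ and $K=\lfloor k^{2-\varepsilon}\rfloor$. For large $N$ we have

$$k^\varepsilon\ge\log^2N\ge B\log^2k\log N,$$

so Theorem 2 applies. We decide $\Phi$ as in the proof of Theorem 3, stopping the learner at its time bound. Both $k$ and $\log\|S\|$ are polylogarithmic in $|\Phi|$, so every step takes quasi-polynomial time. ∎

Table 1 summarises the bounds.

| Size of explanations $K\ge k$ | Exponent achieved | Exponent excluded under ETH |
|---|---|---|
| $k$ | $2^{O(k\log k)}$ | $2^{\gamma k/\log^2k}$ |
| $k^{2-\varepsilon}$ | $2^{O(k\log k)}$ | $2^{\gamma k^{\varepsilon}/\log^2k}$ |
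| $o(k^2/\log^3k)$ | $2^{O(k\log k)}$ | every polynomial in $k$ |
| $k^2$ | $O(k^2)$, by decision trees | $o(k)$, by Example 2 |

*Table 1: The cost of fitting data labelled by a $k$-AXp-interpretable classifier.*

## 7 Conclusion and future work

The set of all $k$-AXp-interpretable classifiers is much richer than the set of decision trees of depth $k$. We have shown that efficient learners cannot take full advantage of it. Under ETH, a learner with polynomial exponent that always matches the training accuracy of the best $k$-AXp-interpretable classifier must sometimes use explanations of almost quadratic size. Decision trees attain this guarantee up to a polylogarithmic factor. The result concerns the worst case, and it is compatible with nested $k$-DNFs or other families outperforming trees on particular datasets, as observed in [7].

Several questions remain open. We do not know whether a polynomial exponent is possible for explanations of size between $k^2/\log^3k$ and $o(k^2)$. We also have no algorithm matching Theorem 3 in the intermediate range. A learner with explanations of size $k^2/\Delta$ and exponent $2^{\Delta\,\mathrm{polylog}\,k}$ would show that the whole trade-off is essentially tight.

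Finally, our lower bound requires the learner to fit the data exactly. It does not exclude an efficient learner that achieves much shorter explanations by misclassifying a small constant fraction of the examples. Deciding whether such a learner exists seems the most relevant next step for practice.

## References

[1] S. Aaronson, S. Ben-David and R. Kothari. Separations in query complexity using cheat sheets. In *STOC*, 2016.

[2] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[4] K. Balodis, S. Ben-David, M. Göös, S. Jain and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. In *FOCS*, 2021.

[5] G. Blanc, C. Koch, J. Lange, C. Strassle and L.-Y. Tan. Certification with an NP oracle. In *ITCS*, 2023.

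[6] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theor. Comput. Sci.*, 288(1), 2002.

[7] M. C. Cooper, I. Bousdira and C. Carbonnel. Interpretable DNFs. In *IJCAI*, 2025.

[8] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[9] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

[10] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu. Almost optimal time lower bound for approximating parameterized CSP assuming ETH. In *STOC*, 2025. Theorem numbers refer to arXiv:2404.08870.

[11] A. Ignatiev, N. Narodytska and J. Marques-Silva. Abduction-based explanations for machine learning models. In *AAAI*, 2019.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.

[13] Karthik C. S., B. Laekhanukit and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 66(5), 2019.

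[14] C. Koch, C. Strassle and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. In *FOCS*, 2023.

[15] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5), 1994.

[16] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *J. ACM*, 35(4), 1988.

[17] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.*, 40(6), 2011.

[18] A. Shih, A. Choi and A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, 2018.

[19] D. Stein and B. Andres. Inapproximability of a pair of forms defining a partial Boolean function. arXiv:2102.04703, 2021.

[20] I. Wegener. The critical complexity of all (monotone) Boolean functions and monotone graph properties. *Information and Control*, 67, 1985.
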